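# Identifiability of Linear Fractional Models with Unmodeled Dynamics Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which limits on accuracy can arise when real parameters and unmodeled dynamics enter a linear system through a linear fractional transformation (LFT). The models are finite, robustly stable block diagrams with rational coefficients, driven by bounded inputs and observed in white Gaussian noise. The unmodeled blocks lie in the unit ball of ℓ₁, lie in the unit ball of H∞, or are positive real with bounded gain. We prove three results in each setting. First, the values in [0,1] of the minimum radius of uncertainty are exactly the limits of computable nonincreasing rational sequences. Second, whether this radius is zero is undecidable, and in fact Π⁰₂-complete. Third, the sample complexity of a single identifiable model can exceed any prescribed computable function of the accuracy, although it is always bounded by some computable function. For ℓ₁, one input, one output and one unmodeled block suffice. In the other two settings, two parameters and a loop-free diagram with two inputs and at most two blocks in series suffice.

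**Keywords:** identifiability, linear fractional transformations, model validation, sample complexity, undecidability

## I. INTRODUCTION

A model for robust control contains real parameters, which are to be estimated, and unmodeled dynamics, for which only a bound is known. Saligrama [17] formulated the identification of such models in random noise by requiring the worst-case error to be small with high probability. The smallest error attainable in the limit is the minimum radius of uncertainty. That paper gives conditions for the radius to vanish in linearly parametrized models, and obtains polynomial sample complexity for FIR models. It then treats three LFT structures individually: multiplicative uncertainty, a serial connection and a feedback loop.

Two general questions lie behind those examples. Is there a test that decides from the block diagram whether the parameters can be identified? When they can, does a polynomial amount of data suffice, as in [17], [24]?

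Earlier work leaves room for positive answers. Without unmodeled dynamics, identifiability is a finite algebraic question [10], [19]. For many dynamic networks it has generic graph characterizations [8]. Validation against finite data is convex for unstructured additive uncertainty [14] and NP-hard for structured uncertainty [20], but NP-hardness does not exclude a finite test. The exponential lower bounds on sample complexity in [5], [15], [22] concern growth with the model order, not with the accuracy for a fixed model. See [23] for a survey of finite-sample theory.

We answer both questions negatively, for blocks that are bounded in ℓ₁, bounded in H∞, or positive real with bounded gain. Given any computable sequence of rationals 1 ≥ r₁ ≥ r₂ ≥ … ≥ 0, we construct a model whose minimum radius of uncertainty is lim rₙ. For this model, no bounded input and no algorithm can reliably reduce the error below rₙ with n samples. Conversely, the radius of every robustly stable model with rational coefficients is approached along a computable sequence. Computability is therefore the only general restriction on the radius, and on how slowly the error can decrease.

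The source of these results is a representation theorem. Consider the set of parameters consistent with an exactly known transfer function. For H∞ or positive real blocks, this can be any subset of a cube whose complement a program can enumerate as a union of balls. For a single ℓ₁ block, the same holds after auxiliary parameters are projected out.

Undecidability is known for switched, saturated and model predictive systems [4], [11]. The "rational undecidability" of simultaneous stabilization [3] excludes a class of formulas, not all algorithms. We know of no earlier undecidability result for the identifiability or validation of the linear time-invariant models considered here.

Denef [6] proved that polynomial equations in real rational functions are undecidable. That theorem does not settle our problem, since finite data cannot tell whether a block is rational, and the relevant equations are over bounded analytic functions. Our ℓ₁ construction is related to the positivity problem for linear recurrences [13] and to parametric orbit problems [1]. It relies on unknown real frequencies, and does not settle positivity for a fixed recurrence. The use of trigonometric functions to single out integers goes back to Richardson [16], and our frequencies are sparse series of Liouville's type. The description of all possible radii parallels the description of the entropies of multidimensional shifts of finite type in [9].

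The models we construct are large and artificial. They use the exact gain bound in the ℓ₁ and H∞ settings. In the positive real setting they use exact passivity, and any gain bound γ ≥ 1 will do. The results rule out a general criterion and a general rate, and make no claim about generic models.

Section II formulates the problem. Section III states the representation theorem and derives its consequences. Section IV encodes a computation in finitely many frequencies. Sections V and VI realize this encoding with unmodeled dynamics.

*a) Notation:* The unit delay is z, and a system is a power series H = Σ h(t)zᵗ with real, possibly matrix, coefficients called taps. We write ‖H‖₁ = Σ|h(t)| in the scalar case, and ‖H‖∞ for the supremum of the operator norm over the open unit disc. A scalar system is positive real if its real part is nonnegative on the disc. For vectors, |·| is the Euclidean norm and |·|∞ is the maximum norm. A sequence is computable if a program produces its terms. A Π⁰₂ statement has the form "for every k there is an m such that a decidable relation holds."

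## II. PROBLEM FORMULATION

We consider three classes of scalar unmodeled dynamics, where γ ≥ 1 is rational:

$$\mathbf\Delta_1=\{\|\Delta\|_1\le1\},\qquad \mathbf\Delta_\infty=\{\|\Delta\|_\infty\le1\},\qquad \mathbf\Delta_+=\{\Delta\text{ positive real},\ \|\Delta\|_\infty\le\gamma\}.$$

**Definition 1:** A *model* is a finite block diagram made of adders, rational gains, unit delays, parameter gains θᵢ and blocks Δᵢ, with a delay in every loop. A parameter may be repeated, but each block occurs once. The vector θ ranges over a box with rational corners, and the blocks range independently over one of the three classes. The transfer matrix H(θ,Δ) is required to satisfy sup ‖H(θ,Δ)‖∞ < ∞.

Pulling the parameters and blocks out of the diagram gives the usual LFT form. Each entry of h(t) is a polynomial with rational coefficients in θ and the first t+1 taps of the blocks. These polynomials can be computed from the diagram.

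The system starts at rest, and the data are

$$y(t)=H(\theta,\Delta)u(t)+w(t),\qquad |u(t)|_\infty\le1,\qquad t=0,\dots,n-1,$$

where w is standard white Gaussian noise. The input may depend on earlier outputs. Following [17], put

$$\alpha_n(\epsilon)=\mathrm{Prob}\Big\{\sup_{\theta,\Delta}|\theta-\hat\theta^{\,n}(y)|_\infty\ge\epsilon\Big\},$$

using outer probability if necessary.

**Definition 2:** The *minimum radius of uncertainty* R₀ is the infimum of the ε for which some input and algorithm give αₙ(ε) → 0. The model is *identifiable* if R₀ = 0. Its *sample complexity* L(ε,ξ) is then the least n ≥ 1 for which some input and algorithm give αₙ(ε) ≤ ξ.

*Remark:* For **Δ**₁ and **Δ**∞, any finite segment of an admissible impulse response has an admissible rational continuation, by zero padding or by Schur's algorithm [7]. Restricting these blocks to be rational therefore changes neither R₀ nor L.

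Our lower bounds need only restricted interconnections.

**Definition 3:** A model over **Δ**₁ is *elementary* if it has one input, one output and one block. A model over **Δ**∞ or **Δ**₊ is *elementary* if it has two inputs, no loops, and no signal path through more than two blocks.

## III. FUNDAMENTAL BOUNDS

### A. The Minimum Radius of Uncertainty

We first show that R₀ is determined by exact ambiguities in the transfer matrix. In particular, R₀ = 0 is the classical requirement that H determine θ. The argument is a compactness argument in the tradition of [21]. It uses the following instrumental-variable estimate, proved in the appendix.

**Lemma 1:** For any number of input channels, there are an open-loop input with values in {0,±1} and computable times T₁ < T₂ < … with the following property. Each entry of the first m taps of H has a linear estimate, based on the first Tₘ outputs, with error at most (‖H‖∞ + |g|)/m². Here g is a centered Gaussian variable of variance at most one that depends on the entry and the noise, but not on H.

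**Theorem 1:** For every model,

$$R_0=\tfrac12\max\{|\theta-\theta'|_\infty:\ H(\theta,\Delta)=H(\theta',\Delta')\}.\tag{1}$$

One can compute from the model real algebraic numbers ρₘ that decrease to R₀. If R₀ = 0, then L(1/k,1/k) is bounded by a computable function of k.

*Proof:* For δ ∈ ℝᵐ, let Toep(δ) be the lower triangular Toeplitz matrix with first column δ. Define Kₘ ⊂ ℝᵐ for the three classes by, respectively,

$$\sum_t|\delta(t)|\le1;\qquad \|\mathrm{Toep}(\delta)\|\le1;\qquad \mathrm{Toep}(\delta)+\mathrm{Toep}(\delta)^T\succeq0,\ \ \|\mathrm{Toep}(\delta)\|\le\gamma.$$

These sets are compact and semialgebraic, and Kₘ₊₁ projects into Kₘ. A block is admissible exactly when its first m taps lie in Kₘ for all m.

An m-candidate is a parameter vector together with a point of Kₘ for each block. Let 2ρₘ be the maximum of |θ−θ′|∞ over pairs of m-candidates whose first m taps of H differ by at most 2/m in every entry. Tarski's decision procedure for the real field [19] computes ρₘ. The sequence is nonincreasing and bounded below by the right side ρ of (1). A diagonal subsequence of maximizing pairs converges tap by tap to an admissible pair with equal transfer matrices. Thus the maximum in (1) is attained and ρₘ → ρ.

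Equal transfer matrices give equal data, so R₀ ≥ ρ. For the reverse inequality, take m ≥ 2 sup ‖H‖∞. Outside a noise event of probability O(m exp(−m²/8)), all the estimates in Lemma 1 are accurate to 1/m, simultaneously for all admissible systems. For Tₘ ≤ n < Tₘ₊₁, retain the m-candidates that fit these estimates to within 1/m, and return the midpoint of the range of each parameter. Outside the exceptional event, the error is at most ρₘ.

This proves (1). When ρ = 0, a search for a sufficiently large m with ρₘ < 1/k gives the computable bound on L. ■

### B. Feasible Parameter Sets

Let B₁, B₂, … be a computable sequence of open Euclidean balls with rational centers in [0,1]ᵖ and rational radii. Empty balls are allowed. Put

$$C_j=[0,1]^p\setminus(B_1\cup\dots\cup B_j),\qquad C_\infty=\bigcap_jC_j.$$

Sets of the form C∞ are called *effectively closed*. The Cantor set is an example. The following representation theorem is proved in Sections IV–VI.

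**Theorem 2:** Fix one of the three classes. From a program for (Bⱼ), one can compute an elementary model N(μ,ν,Δ), with parameters μ ∈ [0,1]ᵖ and ν, such that:

(a) If N(μ,ν,Δ) = 0 for some admissible ν and Δ, then μ ∈ C∞.

(b) If 1 ≤ j ≤ ∞ and μ ∈ Cⱼ, then ‖N(μ,ν,Δ)‖∞ ≤ 2⁻ʲ for some admissible ν and Δ. For j = ∞ this means N = 0.

For **Δ**∞ and **Δ**₊ there is no auxiliary parameter ν, and the diagram does not depend on γ.

**Corollary 1:** Over **Δ**∞ or **Δ**₊, the sets {θ ∈ [0,1]ᵖ : H(θ,Δ) = 0 for some admissible Δ} are exactly the effectively closed sets. For either class, it is undecidable whether an elementary model with no real parameters can reproduce a given transfer matrix, even the zero matrix.

*Proof:* Theorem 2 realizes every effectively closed set. Conversely, by compactness, the feasible set is the decreasing intersection of the compact semialgebraic sets of θ for which some m-candidate has its first m taps equal to zero. A closed ball misses the intersection exactly when it misses one of these sets. Such rational balls can be enumerated by Tarski's procedure.

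For the second statement, take p = 1 and replace μ by the constant 1. Let Bⱼ contain 1 if a given program halts within j steps, and let it be empty otherwise. Then N can vanish exactly when the program never halts. ■

### C. Identifiability and Sample Complexity

**Theorem 3:** Fix one of the three classes. From a program for a sequence of rationals 1 ≥ r₁ ≥ r₂ ≥ … ≥ 0, one can compute an elementary model with R₀ = lim rₙ. For every n ≥ 1, every admissible input and every algorithm, this model satisfies

$$\alpha_n(r_n)\ \ge\ \sup_{\theta,\Delta}\mathrm{Prob}\{|\theta-\hat\theta^{\,n}|_\infty\ge r_n\}\ \ge\ \tfrac13.\tag{2}$$

Over **Δ**∞ and **Δ**₊, the model has two real parameters.

*Proof:* Apply Theorem 2 with p = 1 and Bⱼ centered at 1 with radius 1−rⱼ, so that Cⱼ = [0,rⱼ]. Let θ = (τ,μ,ν) with τ ∈ [−1,1], and define

$$F_\theta(z)=\tau^2+\tau(\tau^2-\mu^2)z+\mu z^2+\sum_{l\ge1}\nu_lz^{l+2},\qquad H=F_\theta+z^m\,\frac{\tau+\mu}{8}\,N(\mu,\nu,\Delta).\tag{3}$$

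Here m exceeds the degree of F_θ. In the matrix case, F_θ is added to the (1,1) entry.

Suppose that θ ≠ θ′ give the same H. The first m taps force μ = μ′, ν = ν′ and {τ,τ′} = {μ,−μ}, with μ > 0. The remaining taps vanish when τ = −μ, so N = 0 for the system with τ = μ. Hence μ ≤ lim rₙ. Conversely, Theorem 2(b) gives equal transfer matrices for τ = ±μ when μ = lim rₙ. Since |θ−θ′|∞ = 2μ, Equation (1) gives R₀ = lim rₙ.

For (2), take μ = rₙ and τ = ±rₙ, with ν and Δ from Theorem 2(b) for j = n. The two transfer matrices differ by at most 2⁻ⁿ/4 in H∞. The input has energy at most 2n. By causality and the chain rule, the Kullback–Leibler divergence between the two data laws is at most n4⁻ⁿ/16 ≤ 1/64, even for adaptive inputs.

Pinsker's inequality bounds their total variation distance by 1/3. No estimate is strictly within rₙ of both parameter vectors, so one of the two error probabilities is at least 1/3. ■

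**Corollary 2:** The following hold for each of the three classes, and remain true when attention is restricted to elementary models.

1. A number in [0,1] is the minimum radius of uncertainty of a model exactly when it is the limit of a computable nonincreasing sequence of rationals.
2. No algorithm distinguishes models with R₀ = 0 from models with R₀ = 1.
3. Identifiability is Π⁰₂-complete. Consequently, neither identifiability nor its failure always has a finite, mechanically checkable certificate.
4. For every computable function f on the positive integers, some identifiable model has L(1/k,1/4) > f(k) for all k ≥ 1.

*Proof:* Part 1 follows from Theorems 1 and 3, after rounding the ρₘ upward to rationals with errors tending to zero and taking running minima.

For part 2, let rₙ = 0 if a given program halts within n steps, and rₙ = 1 otherwise.

For part 3, R₀ = 0 means that for every k there is an m with ρₘ < 1/k, which is a Π⁰₂ statement. Conversely, let 1/rₙ − 1 be the number of inputs at most n on which a given program halts within n steps. Then R₀ = 0 exactly when the program halts on infinitely many inputs. This property is Π⁰₂-complete [18].

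For part 4, we may assume that f is integer-valued and strictly increasing. Put rₙ = 1/k, where k is least with n ≤ f(k), and apply (2). ■

## IV. ENCODING A COMPUTATION IN FREQUENCIES

A *test* is a polynomial with rational coefficients in

$$\mu,\qquad \kappa,\qquad s^2,\qquad \cos(\omega_ls),\qquad s\sin(\omega_ls),$$

where κ is a real number and ω is a finite vector of real frequencies. We write it as P(s). Every test is even in s.

**Proposition 1:** From a program for (Bⱼ), one can compute tests P₁, …, P_J with the following properties.

(a) Let μ ∈ [0,1]ᵖ, and let κ and ω be arbitrary. If Pᵢ(n) ≥ 0 for all i and all integers n ≥ 0, then μ ∈ C∞.

(b) There is a vector ω̄ with entries in [0,2π] such that the following holds for κ = 1/(2π) and ω = ω̄. If 1 ≤ j ≤ ∞ and μ ∈ Cⱼ, then Pᵢ(n) ≥ 1 for all i and all integers 0 ≤ n ≤ j.

Two frequency vectors will store the even and odd steps of a computation. At certain sparse times, their phases display two consecutive configurations. Passing the tests at one such time will force them to be active at the next.

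### A. The Machine

A counter machine has finitely many states and finitely many nonnegative integer counters. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Every program can be effectively converted to such a machine [12].

Choose a machine that starts with zero counters, runs forever, and reports the balls in the order B₁; B₁,B₂; B₁,B₂,B₃; …. To report a ball, it enters a distinguished state with counters c₀ ≥ 1, c = (c₁,…,cₚ) and cₚ₊₁ that describe the center c/c₀ and the radius cₚ₊₁/c₀. Every ball is reported infinitely often, and a ball reported at step k has index at most k+1.

Encode a configuration by a nonnegative integer vector v = (v₀,…,v_d). Its entries are v₀ = 1, the indicators of the states, and the counters. The run v⁰, v¹, … satisfies |vᵏ| ≤ k+2.

Each branch of an instruction adds a fixed vector to v. For an increment state i with vector bᵢ, put Ψᵢ = |v′−v−bᵢ|². For a state i that tests the counter v_l, with vector bᵢ for the zero branch and bᵢ′ for the other branch, put

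$$\Psi_i=\big(v_l^2+|v'-v-b_i|^2\big)\,|v'-v-b_i'|^2.$$

Let Ψ(v,v′) be the sum of the Ψᵢ, each multiplied by the indicator of its state. This polynomial has degree at most five. If v is a configuration and v′ is a nonnegative integer vector, then Ψ(v,v′) is a nonnegative integer, and it vanishes exactly when v′ is the successor of v.

With v_rep denoting the indicator of the reporting state, put

$$\Gamma(v,\mu)=v_{\rm rep}\big(|c_0\mu-c|^2-c_{p+1}^2\big).$$

This is cubic in v. It is negative at vᵏ exactly when step k reports a ball containing μ.

### B. The Tests

Let ω = (ω⁰,ω¹) with ω⁰, ω¹ ∈ ℝᵈ⁺¹. Superscripts on ω are read modulo 2. Define, componentwise,

$$U(n,\phi)=-i\kappa n^7(e^{in\phi}-1),\qquad V(n,\phi)=n^{56}U(n,\phi).$$

For scalar φ, the *phase* of nφ is its representative δ in (−π,π]. If 1/7 ≤ κ ≤ 1/6, then

$$|\delta|\le11n^{-7}|U(n,\phi)|,\qquad |U(n,\phi)-\kappa n^7\delta|\le n^7\delta^2.\tag{4}$$

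For each parity e ∈ {0,1}, abbreviate U = U(n,ωᵉ) and V = V(n,ωᵉ⁺¹). Put Zₑ = n⁴|U₀−1|², and consider the expressions

$$\begin{aligned}
Q_1&=2-n^{48}|V_0-1|^2, & Q_2&=n^2-|V|^2, & Q_{3,l}&=2+4\,\mathrm{Re}\,V_l\quad(0\le l\le d),\\
Q_4&=2-4\Psi(\mathrm{Re}\,U,\mathrm{Re}\,V), & Q_5&=2+n^2\,\Gamma(\mathrm{Re}\,U,\mu).
\end{aligned}$$

Throughout this section, constants implied by O(·) can be computed from the machine. They are uniform in μ ∈ [0,1]ᵖ, κ ∈ [1/7,1/6], ω, k and n₀. Choose an even D such that all the Q's and n⁶|U(n,ω⁰)−v⁰|² are O(n^{D−1}). Then choose an integer n₀ large enough for the finitely many comparisons of constants below, and put nₖ₊₁ = nₖ⁸.

The preliminary tests are Q + Zₑ^D, for each Q and each parity, together with

$$2-n^6|U(n,\omega^0)-v^0|^2+n^D(n^2-n_0^2)^2,\qquad 100(7\kappa-1),\qquad 100(1-6\kappa).\tag{5}$$

They have the required form, because Re U = κn⁶·n sin(nφ) and the imaginary parts occur only through their squares.

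Replace each preliminary test P° by

$$P=1+\Pi(n)(P^\circ-1),\qquad \Pi(n)=\prod_{l=0}^{n_0-1}(n^2-l^2).$$

For 0 ≤ n < n₀, we have P = 1. For n ≥ n₀, P ≥ 0 implies P° ≥ 0, and P° ≥ 1 implies P ≥ 1. It therefore suffices to prove Proposition 1 for the preliminary tests and n ≥ n₀.

### C. Proof of Proposition 1(a)

The last two tests in (5) give 1/7 ≤ κ ≤ 1/6. Put Uᵏ = U(nₖ,ωᵏ) and Vᵏ = V(nₖ,ωᵏ⁺¹). We show by induction that

$$|U_0^k-1|\le3n_k^{-3},\qquad |U^k|\le n_k.\tag{6}$$

The first test in (5) gives |U⁰−v⁰| ≤ √2·n₀⁻³, which proves (6) for k = 0.

Assume (6), and write n = nₖ. For the parity of k we have Zₑ ≤ 1, so every Q is at least −1. In particular,

$$|V_0^k-1|\le\sqrt3\,n^{-24},\qquad |V^k|\le2n.$$

By (4), the phase vector δ of nωᵏ⁺¹ is O(n⁻⁶²), and Vᵏ = κn⁶³δ + O(n⁻⁶¹). The phase vector of n⁸ωᵏ⁺¹ is then n⁷δ. Applying (4) at time n⁸ gives

$$U^{k+1}=\kappa n^{63}\delta+O(n^{-54})=V^k+O(n^{-54}).\tag{7}$$

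Since n⁻²⁴ = nₖ₊₁⁻³, this proves (6) for k+1.

Next we show that the displayed values are close to integers. By (4) and (6), the phase vector δ′ of nωᵏ is O(n⁻⁶), and Uᵏ = κn⁷δ′ + O(n⁻⁵). Modulo 2π, the vector n⁷δ′ equals nₖ₊₁ωᵏ = nₖ₊₁ωᵏ⁺². The bound on Vᵏ⁺¹ shows that the phase of this vector is O(nₖ₊₁⁻⁶²). Hence Uᵏ is within O(nₖ⁻⁵) of 2πκℤᵈ⁺¹.

Letting k → ∞ in component zero gives 1 ∈ 2πκℤ. Since 1/7 ≤ κ ≤ 1/6, it follows that 2πκ = 1. By (7), there are integer vectors xᵏ with

$$U^k=x^k+O(n_k^{-5}),\qquad V^k=x^{k+1}+O(n_k^{-5}),\qquad x^0=v^0.$$

The inequalities Q₃,ₗ ≥ −1 imply xᵏ⁺¹ ≥ 0. Since Ψ has degree at most five and its arguments are O(nₖ), the inequality Q₄ ≥ −1 gives

$$\Psi(x^k,x^{k+1})\le\tfrac34+O(n_k^{-1})<1.$$

Induction now gives xᵏ = vᵏ for every k.

Finally, Q₅ ≥ −1 gives Γ(vᵏ,μ) ≥ −O(nₖ⁻²). If μ belonged to one of the balls, then Γ(vᵏ,μ) would be below a fixed negative number at each of the infinitely many reports of that ball. Hence μ ∈ C∞. ■

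### D. Proof of Proposition 1(b)

Take κ = 1/(2π) and

$$\bar\omega^{\,e}=2\pi\sum_{k\equiv e\ (\mathrm{mod}\ 2)}\frac{v^k}{n_{k+1}}.\tag{8}$$

The following fact is proved in the appendix.

**Lemma 2:** For these parameters, if n ≥ n₀ and Zₑ(n) < n, then n = nₖ for some k ≡ e (mod 2).

At all other times n ≥ n₀, we therefore have Q + Zₑ^D ≥ n^D − O(n^{D−1}) ≥ 1.

Now let n = nₖ with k ≡ e. After multiplication by n, the terms of (8) with index below k are integer multiples of 2π. The phase vectors of nω̄ᵏ and nω̄ᵏ⁺¹ are therefore

$$2\pi n^{-7}\big(v^k+O(n^{-400})\big),\qquad 2\pi n^{-63}\big(v^{k+1}+O(n^{-400})\big).$$

Since |vᵏ|, |vᵏ⁺¹| ≤ n/2, Equation (4) gives U = vᵏ + O(n⁻⁵) and V = vᵏ⁺¹ + O(n⁻⁶¹). Thus Q₁, Q₂, Q₃,ₗ and Q₄ are at least 1, and

$$Q_5=2+n^2\,\Gamma(v^k,\mu)+O(n^{-1}).$$

If nₖ ≤ j, any ball reported at step k has index at most k+1 ≤ j. For μ ∈ Cⱼ this gives Γ(vᵏ,μ) ≥ 0, and so Q₅ ≥ 1.

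The first test in (5) is 2 − O(n₀⁻⁴) at n₀, and at least n^D − O(n^{D−1}) afterward. The other two exceed 1. ■

## V. UNMODELED DYNAMICS IN ℓ₁

The ℓ₁ norm of a sequence equals its sum exactly when all its terms are nonnegative. We use this to impose all the tests through one block.

*Proof of Theorem 2 for* **Δ**₁: Let ν consist of κ and one pair (a_l,b_l) for each frequency, with all entries in [−1,1]. In each Pᵢ(n), replace cos(ω_l n) and sin(ω_l n) by the real and imaginary parts of (a_l+ib_l)ⁿ. Add the constant sequence

$$P_0(n)=-\sum_l(a_l^2+b_l^2-1)^2.$$

By Proposition 1(a), nonnegativity of all these sequences implies μ ∈ C∞.

We can write Pᵢ(n) = cᵢᵀAⁿb, where A, b and cᵢ have entries in ℚ[μ,ν]. Indeed, constants, the sequence n, and the two parts of (a_l+ib_l)ⁿ have this form. Direct sums and Kronecker products preserve it under addition and multiplication, and a further direct sum gives a common A and b.

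Choose a rational λ > 0 with λ‖A‖ ≤ 1/2 on the parameter box. Then det(I−λA) > 0 there. Interleave the sequences by setting

$$S(z)=\det(I-\lambda A)\sum_{i=0}^{J}z^i\,c_i^T(I-\lambda z^{J+1}A)^{-1}b.$$

The tap of S with index (J+1)n+i has the sign of Pᵢ(n). Its magnitude is at most K2⁻ⁿ for a computable integer K. The value S(1) is a polynomial in (μ,ν).

Put η = 1/(4(J+1)K), and define

$$T=1-\eta S(1)+\eta zS(z),\qquad N=T-\Delta.$$

This is an elementary model. The constant tap of T is nonnegative, so

$$\|T\|_1=1+\eta\big(\|S\|_1-S(1)\big).\tag{9}$$

If N = 0, then ‖T‖₁ ≤ 1. By (9), every tap of S is nonnegative, and so μ ∈ C∞.

If μ ∈ Cⱼ, choose ν from Proposition 1(b). Negative taps can then occur only for n > j, so 1 ≤ ‖T‖₁ ≤ 1+2⁻ʲ. The choice Δ = T/‖T‖₁ gives ‖N‖∞ ≤ ‖N‖₁ ≤ 2⁻ʲ. ■

Undecidability survives when the block is simply added to the tail of a parametric model, as in the additive setting of [17].

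**Corollary 3:** Consider single-input single-output models H = G(θ) + zᵐΔ with ‖Δ‖₁ ≤ 1, where G(θ) is a stable state-space system whose matrices are polynomial in θ. No algorithm distinguishes R₀ = 0 from R₀ = 1 for these models.

*Proof:* Take p = 1, fix μ = 1, and put H = F_θ + zᵐ(τT+Δ), with F_θ as in (3). Distinct parameters can give the same H only if they share ν and have τ = ±1. Such a pair is ambiguous exactly when 2T is a difference of two admissible blocks, that is, when ‖T‖₁ ≤ 1. Thus R₀ = 1 if 1 ∈ C∞, and R₀ = 0 otherwise. Now use the balls from the proof of Corollary 1. ■

*Remark:* With ‖Δ‖∞ ≤ 1 instead, this additive problem is decidable. Two parameters are ambiguous exactly when the first m taps of G agree and |G(θ)−G(θ′)| ≤ 2 on the unit circle, which is a first-order condition over the reals. The H∞ case therefore requires another mechanism.

## VI. H∞ AND POSITIVE REAL STRUCTURES

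We now place the computation on the frequency axis. A *constraint system* consists of finitely many unknown bounded analytic functions on the disc, with real taps, and finitely many polynomial equations with coefficients in ℚ[z,μ]. Some unknowns are also required to be positive real.

**Proposition 2:** From a program for (Bⱼ), one can compute a constraint system and an integer K such that:

(a) If the system has a solution for μ ∈ [0,1]ᵖ, then μ ∈ C∞.

(b) If 1 ≤ j ≤ ∞ and μ ∈ Cⱼ, then the unknowns can be chosen with norms at most K so that the positive real requirements hold exactly and every equation holds up to an error of H∞ norm at most K2⁻ʲ.

Subsections A and B prove this proposition. Boundary conditions are understood almost everywhere. We repeatedly use the fact that a bounded harmonic function is the Poisson integral of its boundary values [7].

### A. Conditions on Half of the Circle

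The relation tan(πx/2) = (1−z)/(1+z) maps the disc conformally onto the strip 0 < Re x < 1, and x is real when z is real. For e ∈ {0,1}, *edge e* is the line x = e+is. Each edge corresponds to half of the unit circle. Put

$$t_0=\tan\frac{\pi x}{4},\qquad t_1=\tan\frac{\pi(1-x)}{4}.$$

These functions are the unique bounded solutions of

$$(1-z)(1-t_0^2)=2(1+z)t_0,\qquad (1+t_0)t_1=1-t_0.$$

Indeed, the other analytic root of the first equation is −1/t₀, which is unbounded as z → 1. We include both equations in the system.

On edge e, tₑ is imaginary and 1+tₑ² = sech²(πs/4). On the other edge, |tₑ| = 1 and |1+tₑ²| = 2 Re tₑ.

Given a polynomial f in the unknowns, introduce a new positive real unknown g and the equation

$$g=Mt_e+(1+t_e^2)f.\tag{10}$$

This forces Re f ≥ 0 on edge e. Conversely, suppose that Re f ≥ 0 there and M ≥ 2‖f‖∞. Then the right side of (10) has nonnegative real part on both edges, and is therefore positive real.

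We can consequently impose each of the following conditions on edge e.

- *f is imaginary:* apply (10) to f and −f.
- *f is real:* require tₑf to be imaginary.
- *f is invertible in H∞ and has modulus one:* introduce f′ with ff′ = 1, and require f+f′ to be real and f−f′ to be imaginary.

An unknown that is real on both edges is a real constant, so constants are available as well.

### B. Generating the Tests

*Exponentials.* Introduce a constant c and an unknown E. Require E to be invertible and of modulus one on edge 0, and cE to be invertible and of modulus one on edge 1. Then log|E| is bounded and harmonic, with boundary values 0 and −log|c|. Hence

$$E=\pm e^{\omega x/2},\qquad \omega=-2\log|c|.$$

Every real ω can occur. Both cosh(ωx) and sinh(ωx) are polynomials in E and its inverse. We make this construction for each frequency in Proposition 1 and for one extra frequency χ. We also introduce the constant κ.

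*The coordinate x.* Introduce Ξ₀ and Ξ₁, with Ξₑ imaginary on edge e, and impose

$$(1+t_1^2)\Xi_0+(1+t_0^2)\Xi_1=(1+t_0^2)(1+t_1^2).$$

The bounded functions Ξ₀ = (1+t₀²)x and Ξ₁ = (1+t₁²)(1−x) satisfy these conditions. To see that they are the only solutions, put

$$\tilde x=\frac{\Xi_0}{1+t_0^2}=1-\frac{\Xi_1}{1+t_1^2}.$$

The harmonic function Re(x̃−x) is O(exp(π|Im x|/2)) and has zero boundary values on both edges. Being bounded near each finite boundary point, it extends continuously by zero. Its growth is slower than exp(π|Im x|), so the Phragmén–Lindelöf principle for a strip of width one makes it identically zero. Since the taps are real, x̃ = x.

Now introduce W and W′ through

$$W\big(4(1+t_0^2)^2-\Xi_0^2\big)=(1+t_0^2)^2,\qquad (1+t_0^2)W'=\Xi_0W.$$

These are the bounded functions W = 1/(4−x²) and W′ = xW.

*Passing from integers to real s.* We can compute a polynomial Λ(s) = K₁(1+s²)^{D₁} such that

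$$|P_i(s)-P_i(n)|\le\Lambda(s)|s-n|$$

whenever n is a nearest integer to s, μ ∈ [0,1]ᵖ, |κ| ≤ 1 and the frequencies lie in [0,2π]. Define new tests

$$\tilde P_0=20(s^2-1)^2-(1-\cos\chi s),\qquad \tilde P_i=P_i+\Lambda(s)^2(1-\cos\chi s),\quad 1\le i\le J.$$

In each of them, replace s² by −x², cos(ωs) by cosh(ωx), and s sin(ωs) by −x sinh(ωx). Multiply by W^{D₂}, where D₂ is at least the total degree. Since −x²W = 1−4W and xW = W′, the result fᵢ is a polynomial in μ and the unknowns. On edge 0,

$$f_i=\frac{\tilde P_i(s)}{(4+s^2)^{D_2}}.$$

Complete the system by requiring Re fᵢ ≥ 0 on edge 0, using (10).

*Proof of Proposition 2:* In any solution, every P̃ᵢ is nonnegative almost everywhere, and hence everywhere by continuity. At s = 1, the inequality P̃₀ ≥ 0 forces cos χ = 1. Therefore P̃ᵢ = Pᵢ at every integer for i ≥ 1, and Proposition 1(a) gives μ ∈ C∞.

For (b), take κ = 1/(2π), ω = ω̄ and χ = 2π. All the functions above then have computable norm bounds that are uniform in μ. In each instance of (10), fix an integer M at least twice the corresponding bound on f.

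We have P̃₀ ≥ 0, because 1−cos 2πs ≤ 2π²(|s|−1)². Suppose that μ ∈ Cⱼ and |s| ≤ j, and let η be the distance from s to a nearest integer. Since 1−cos 2πs ≥ 8η², Proposition 1(b) gives

$$\tilde P_i(s)\ge1-\Lambda\eta+8\Lambda^2\eta^2>0\qquad(i\ge1).$$

Thus all requirements hold, except possibly the positive realness of the functions g associated with the fᵢ. Their boundary real parts can be negative only on edge 0 with |s| > j. There,

$$\mathrm{Re}\,g\ge-\tfrac M2\,\mathrm{sech}^2(\pi j/4)\ge-2M\,2^{-j}.$$

Adding 2M2⁻ʲ to each such g makes it positive real. This causes an error of the same size in its own equation and affects no other equation. ■

### C. Realization by Serial Connections

A constraint system uses each unknown many times, whereas a model may contain each block only once. A second input lets us enforce equality between separate blocks.

*Proof of Theorem 2 for* **Δ**∞ *and* **Δ**₊: Denote the unknowns of Proposition 2 by y₁, …, y_r. Choose a finite set of monomials that contains 1 and all the monomials in the equations. Enlarge it so that each nonconstant member m has a chosen factorization m = m′yᵢ, with m′ also in the set. Let K′ ≥ K be an integer bounding all these monomials when ‖yᵢ‖∞ ≤ K.

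Introduce a system Yᵢ for each unknown, and systems Xₘ and X′ₘ for each nonconstant monomial. Put X₁ = 1 for the constant monomial. Build each of the new systems from its own block, as K′Δ for **Δ**∞ and as K′(2Δ−1) for **Δ**₊. In either case, every function of norm at most K′ can be realized.

Drive each Xₘ by u₁ and each Yᵢ by u₂. The model has three kinds of outputs.

1. For each factorization m = m′yᵢ, take
$$X_m'(X_{m'}u_1+u_2)-X_mu_1-Y_iu_2.$$
Its transfer row vanishes exactly when X′ₘ = Yᵢ and Xₘ = YᵢXₘ′.

2. For each equation Σ cₘ(z,μ)m = 0, take Σ cₘ(z,μ)Xₘu₁.

3. For each positive real unknown yᵢ, use one further block Δ. For **Δ**₊, take (Yᵢ−K′Δ)u₂. For **Δ**∞, take
$$\Delta(1+Y_i)u_2-(1-Y_i)u_2.$$
Vanishing of either row forces Re Yᵢ ≥ 0. Conversely, a positive real Yᵢ of norm at most K′ permits the choice Δ = Yᵢ/K′ in the first case, and Δ = (1−Yᵢ)/(1+Yᵢ) in the second.

The diagram has no loops, each block occurs once, and no path contains more than two blocks. It is therefore an elementary model.

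If its transfer matrix vanishes, the Yᵢ are bounded functions that solve the constraint system, so μ ∈ C∞. This conclusion does not depend on γ.

If μ ∈ Cⱼ, use the functions from Proposition 2(b). The outputs of the first and third kinds can be made to vanish. Each output of the second kind has gain at most K2⁻ʲ. Dividing all outputs by K times the number of equations gives ‖N‖∞ ≤ 2⁻ʲ. ■

## VII. CONCLUSIONS

For robustly stable LFT models with rational coefficients and unmodeled blocks in **Δ**₁, **Δ**∞ or **Δ**₊, the minimum radius of uncertainty is determined by exact ambiguities in the transfer matrix. It can always be approximated from above by a computable sequence. No general test decides whether it is zero, and identifiability implies no prescribed computable rate of convergence. Tests and polynomial rates must therefore come from additional structure, such as linear parametrization.

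The constructions do not cover blocks bounded in H₂. They also leave open how few blocks suffice in H∞, and whether the general problem becomes decidable when the answer is promised to be insensitive to the gain bound in **Δ**₁ or **Δ**∞.

## VIII. APPENDIX

*(Proof of Lemma 1)* We use nested Barker sequences [2] and approximate inverse filters. The polynomial b₁ = 1+z+z²−z³+z⁴ satisfies

$$|b_1(e^{i\phi})|^2=5+2\cos2\phi+2\cos4\phi\ge\tfrac{11}{4}.$$

Consequently, the polynomial $b_k(z)=\prod_{l<k}b_1(z^{5^l})$ has coefficients ±1, and its modulus exceeds (3/2)ᵏ on the circle.

Construct the input in stages, one for each m and each input channel, in increasing order of m. Suppose that a stage starts at time T, and let u⁻ be the earlier input extended by zeros. Choose k ≥ 1 such that

$$(2/3)^k(1+\|u^-\|_2)\le m^{-2}.$$

By approximating 1/bₖ on the circle, we can compute a Laurent polynomial q with rational coefficients such that

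$$\|q\|_2\le(2/3)^k,\qquad \max_{|z|=1}|qb_k-1|\le(2/3)^k.$$

Apply bₖ to the chosen channel, with the other channels at zero. Then keep all inputs at zero until the coefficients of z^T, …, z^{T+m−1} in qy are determined by the observed outputs. Later inputs do not affect these coefficients.

Let H_c be the column of H for the chosen channel. For t < m, the coefficient of z^{T+t} in qy equals the t-th tap of H_c plus the corresponding coefficient of

$$z^T(qb_k-1)H_c+qHu^-+qw.$$

In each entry, the first two terms contribute at most (2/3)ᵏ‖H‖∞(1+‖u⁻‖₂) ≤ ‖H‖∞/m². The last term is Gaussian with standard deviation at most m⁻², and does not involve H. Let Tₘ be the end of the last stage for m. ■

*(Proof of Lemma 2)* Component zero of (8) is 2πβ, where β = Σ_{k≡e} 1/nₖ₊₁. If Zₑ(n) < n, then |U₀−1| < n^{−3/2}. By (4), there is an integer l such that

$$\beta=\frac ln+n^{-8}\big(1+O(n^{-3/2})\big).\tag{11}$$

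For k ≡ e, let βₖ be the sum of the terms with index below k. Its denominator divides mₖ, where mₖ = 1 for k ≤ 1 and mₖ = nₖ₋₁ otherwise. Moreover,

$$\beta=\beta_k+n_k^{-8}\big(1+O(n_k^{-2})\big).\tag{12}$$

Take the least k ≡ e with nₖ₊₁ ≥ 8nmₖ. If k ≥ 2, minimality gives

$$n_{k-1}<8nm_{k-2}\le8n\sqrt{n_{k-1}}.$$

Thus mₖ ≤ 64n² in all cases. It follows that

$$\Big|\frac ln-\beta_k\Big|\le2n^{-8}+\frac2{n_{k+1}}<\frac1{nm_k}.$$

The left side is an integer multiple of 1/(nmₖ), so l/n = βₖ. Comparing (11) and (12) first gives n/2 ≤ nₖ ≤ 2n, and then n/nₖ = 1+O(n^{−3/2}). Hence |n−nₖ| = O(n^{−1/2}) < 1, and n = nₖ. ■

## REFERENCES

[1] C. Baier et al. The orbit problem for parametric linear dynamical systems. In *Proceedings of CONCUR*, 2021.

[2] R. H. Barker. Group synchronizing of binary digital systems. In *Communication Theory*. Butterworth, 1953.

[3] V. Blondel and M. Gevers. Simultaneous stabilizability of three linear systems is rationally undecidable. *Mathematics of Control, Signals and Systems*, 6, 1993.

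[4] V. D. Blondel and J. N. Tsitsiklis. A survey of computational complexity results in systems and control. *Automatica*, 36, 2000.

[5] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis. The sample complexity of worst-case identification of FIR linear systems. *Systems and Control Letters*, 20, 1993.

[6] J. Denef. The Diophantine problem for polynomial rings and fields of rational functions. *Transactions of the American Mathematical Society*, 242, 1978.

[7] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[8] J. M. Hendrickx, M. Gevers, and A. S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64, 2019.

[9] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 171, 2010.

[10] L. Ljung and T. Glad. On global identifiability for arbitrary model parametrizations. *Automatica*, 30, 1994.

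[11] J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

[12] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] J. Ouaknine and J. Worrell. Positivity problems for low-order linear recurrence sequences. In *Proceedings of SODA*, 2014.

[14] K. Poolla, P. Khargonekar, A. Tikku, J. Krause, and K. Nagpal. A time-domain approach to model validation. *IEEE Transactions on Automatic Control*, 39, 1994.

[15] K. Poolla and A. Tikku. On the time complexity of worst-case system identification. *IEEE Transactions on Automatic Control*, 39, 1994.

[16] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic*, 33, 1968.

[17] V. Saligrama. A convex analytic approach to system identification. *IEEE Transactions on Automatic Control*, 50, 2005.

[18] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

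[19] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[20] O. Toker and J. Chen. On computational complexity of invalidating structured uncertainty models. *Systems and Control Letters*, 33, 1998.

[21] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis. Optimal asymptotic identification under bounded disturbances. *IEEE Transactions on Automatic Control*, 38, 1993.

[22] A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. In *Proceedings of the IEEE Conference on Decision and Control*, 2021.

[23] A. Tsiamis, I. Ziemann, N. Matni, and G. J. Pappas. Statistical learning theory for control: A finite sample perspective. arXiv:2209.05423, 2022.

[24] S. Venkatesh and M. A. Dahleh. On system identification of complex systems from finite data. *IEEE Transactions on Automatic Control*, 46, 2001.
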